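# A Gaussian Reduction of the Minimax Risk in Function-on-Function Regression with Independent Errors of Arbitrary Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimax prediction risk of function-on-function regression when the error curve is independent of the covariate and has an arbitrary law on a separable Hilbert space. No moments, symmetry or smoothness of that law are assumed. The covariate distribution is known. The class of regression operators may be nonlinear; it is bounded, satisfies a fourth-moment condition, and has sieve approximations at a nonparametric rate $r_n$. Combinations of smoothed geometric quantile scores assign a trace-class operator $V$ to each error law. For classes closed under shrinkage and projection of the response, we prove that the minimax risk equals that under $N(0,V)$ errors up to $o(r_n^2)$. For the other classes, the same reduction holds for the minimax constant under vanishing misspecification. One estimator attains this constant for all error laws without knowing the law, although it is not computationally efficient. An explicit formula follows for Hilbert–Schmidt balls of linear operators under polynomial decay of the covariate spectrum.

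**Key words and phrases:** Adaptive estimation, Fisher information, Function-on-function regression, Geometric quantile, Minimax constant.

## 1. Introduction

Error curves in function-on-function (FoF) regression are often skewed or heavy-tailed. Geometric quantiles (Chakraborty and Chaudhuri, 2014) suit such data because they treat a curve as one point of a Hilbert space and have bounded scores. Li et al. (2026) built a FoF regression method on them and derived upper bounds for a sieve estimator at a given quantile index.

Their work leads to a basic question. For a given non-Gaussian error process, how accurately can the regression operator be estimated by any method, and do geometric quantile scores suffice to reach that accuracy? We study this question for errors independent of the covariate, the setting of their simulations. All quantile indices then target the same covariate effect, so the information in different indices can be combined.

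Optimal rates in linear FoF regression were obtained by Sun et al. (2018) and Dette and Tang (2021). Li and Neykov (2026) study minimax rates over star-shaped classes with heavy-tailed scalar errors. Rates alone do not show how the risk depends on the shape of the error law. Exact constants under Gaussian noise are known for ellipsoids (Pinsker, 1980), scalar-on-function regression (Meister, 2011) and sparse regression (Guo et al., 2024).

For non-Gaussian scalar errors, the inverse Fisher information replaces the variance. Stone (1975) and Bickel (1982) attained this bound in parametric problems with an unknown density, and Efromovich (1996) obtained sharp nonparametric constants for smoothness ellipsoids. The closest general result is that of Grama and Nussbaum (2002). Extending Brown and Low (1996), they proved Le Cam equivalence with Gaussian regression for smooth functions on an interval and a known regular density.

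These arguments do not carry over directly to functional errors. There is no Lebesgue density to estimate, and the Fisher information is infinite in most directions. Moreover, for a general nonlinear class the Gaussian minimax risk has no known formula, so the two risks must be compared without computing either.

### 1.1 The contributions

The first contribution is such a comparison. Assume that the covariate law is known and that the class satisfies the moment and sieve conditions of Section 3 at rate $r_n$. We show that, at the scale $r_n^2$, the error law $\mu$ affects the minimax risk only through a trace-class operator $V_\mu$. The risk is that of Gaussian errors with covariance $V_\mu$. Theorem 1 proves this for classes closed under shrinkage and projection of the response, together with a sharp threshold for the loss. Theorem 2 treats the remaining classes under vanishing misspecification. Neither theorem places any condition on $\mu$.

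The second contribution is that knowledge of $\mu$ does not improve the minimax constant. Under the same conditions, Theorem 3 gives one estimator that attains it for every $\mu$. This estimator uses the responses only through smoothed geometric quantile scores of residual curves.

Several ideas in the proofs are borrowed. Combining estimating equations or quantile levels for efficiency follows Newey (1988), Zou and Yuan (2008) and Zhao and Xiao (2014). Lindeberg's method for log-partition functions appears in Chatterjee (2005) and Korada and Montanari (2011). Krzakala et al. (2016) showed that mutual information in rank-one matrix estimation depends on the noise only through its Fisher information. Our preliminary estimators use the median-of-means method of Lugosi and Mendelson (2019).

The new step converts an arbitrary estimator for one error law into an equally accurate estimator for another. It passes through a short list of averaged posterior draws.

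### 1.2 Organization of the article

Section 2 gives the model and constructs $V_\mu$. Section 3 states the main theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Geometric quantile scores and the effective covariance

### 2.1 Notation

The response space $H$ is a real separable Hilbert space with norm $|\cdot|$. The covariate $X$ takes values in a separable Hilbert space and has a known law $P_X$. Let $\mathbb L$ be the space of $H$-valued functions with $\mathbb E|f(X)|^2<\infty$ and $\mathbb Ef(X)=0$. Write
$$\|f\|=\{\mathbb E|f(X)|^2\}^{1/2},\qquad \|f\|_4=\{\mathbb E|f(X)|^4\}^{1/4}.$$
Inner products are denoted by $\langle\cdot,\cdot\rangle$ and the operator order by $\preceq$. Let $\mathcal C$ denote the bounded maps on $H$, real- or vector-valued, with a bounded Lipschitz Fréchet derivative. Estimators may be randomized.

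### 2.2 The model

We observe $n$ independent copies of $(X,Y)$, where
$$Y=f(X)+\varepsilon,\qquad f\in\mathbb L,\qquad \varepsilon\sim\mu\ \text{ is independent of }X. \tag{2.1}$$
Here $\mu$ is any Borel probability measure on $H$, and it absorbs the intercept. The conditional geometric quantiles of $Y$ given $X=x$ are those of $\mu$ translated by $f(x)$. For $\mathcal F\subset\mathbb L$, define
$$R_n(\mathcal F,\mu)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_{f,\mu}\|\hat f-f\|^2,$$
where the estimator may depend on $\mu$.

### 2.3 The effective covariance

For $b\ge1$, define the smoothed spatial sign
$$\psi_b(z)=z(1+|z|^2/b^2)^{-1/2},\qquad \psi=\psi_1.$$
The smoothed geometric check function $(1+|z|^2)^{1/2}+\langle\tau,z\rangle$ has gradient $\psi(z)+\tau$. Thus $q$ is the smoothed geometric quantile of $\mu$ with index $\tau=-\mathbb E\psi(\varepsilon-q)$.

A *composite score* is a finite sum
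$$\Psi(z)=\sum_jA_j\{\psi(z-q_j)+\tau_j\},\qquad \mathbb ED\Psi(\varepsilon)=I, \tag{2.2}$$
where the $A_j$ are bounded operators and $q_j$ has index $\tau_j$. Every composite score is centered and belongs to $\mathcal C$.

**Proposition 1.** *For every $\mu$ there is a centered $\Psi_\mu\in L^2(\mu;H)$ whose covariance $V_\mu$, necessarily of trace class, has the following properties.*

*(a) For every real $\varphi\in\mathcal C$,*
$$\mathbb E\{\varphi(\varepsilon)\Psi_\mu(\varepsilon)\}=V_\mu\,\mathbb E\nabla\varphi(\varepsilon). \tag{2.3}$$

*(b) Every composite score satisfies $\operatorname{Cov}\Psi(\varepsilon)\succeq V_\mu$, and the trace of the difference can be made arbitrarily small. Moreover,*
$$\langle u,V_\mu u\rangle=\inf\{\operatorname{Var}\varphi(\varepsilon):\varphi\in\mathcal C,\ \mathbb E\nabla\varphi(\varepsilon)=u\}. \tag{2.4}$$

*(c) If $\mathbb E|\varepsilon|^2<\infty$, then $V_\mu\preceq\operatorname{Cov}\varepsilon$, with equality exactly when $\mu$ is Gaussian.*

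We call $V_\mu$ the effective covariance. On the real line, (2.4) is the variational formula for the inverse Fisher information (Huber and Ronchetti, 2009, Chapter 4). The operator may be singular or zero. Identities like (2.3) belong to the theory of differentiable measures (Bogachev, 2010), and Proposition 1 serves here as a tool.

## 3. Asymptotic properties of the minimax risk

A *sieve of size $D$* is a nonempty union of at most $e^D$ sets $g+S\otimes H$. Here $g\in\mathbb L$, and $S$ is a linear space of centered real functions in $L^2(P_X)$ with $\dim S\le D$. The space $S\otimes H$ consists of combinations of functions in $S$ with coefficients in $H$.

Let $\mathcal F_n\subset\mathbb L$ be nonempty classes. Let $r_n\to0$, put $M_n=nr_n^2$, and suppose throughout that $M_n/\log n\to\infty$. We use two assumptions.

**A₁** There is $\kappa\ge1$ such that $\|f\|\le\kappa$ and $\|f-g\|_4\le\kappa\|f-g\|$ for all $n$ and all $f,g\in\mathcal F_n$.

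**A₂** For every $\eta>0$ there is $C_\eta\ge1$ such that, for all large $n$, the class $\mathcal F_n$ lies within distance $\eta r_n$ of a sieve of size $C_\eta M_n$.

For bounded classes of linear operators, A₁ follows from the usual kurtosis condition on $X$. Assumption A₂ balances approximation error against complexity. It covers truncated expansions, unions of such expansions and, with $S=\{0\}$, metric entropy bounds. The classes need not be convex or compact.

### 3.1 Minimax risk with a known error law

Call $\mathcal F_n$ *stable* if $\lambda Pf\in\mathcal F_n$ whenever $f\in\mathcal F_n$, $\lambda\in[0,1]$, and $P$ is a finite-rank orthogonal projection of $H$. For a scalar response, this means that $\mathcal F_n$ is star-shaped about zero.

**Theorem 1.** *Suppose A₁ and A₂ hold and the classes are stable. For every $\mu$, we have $R_n(\mathcal F_n,\mu)=O(r_n^2)$ and*
$$R_n(\mathcal F_n,\mu)=R_n\big(\mathcal F_n,N(0,V_\mu)\big)+o(r_n^2). \tag{3.1}$$
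*Moreover, with $\rho_n=R_n(\mathcal F_n,N(0,V_\mu))^{1/2}$,*
$$\sup_{\hat f}\inf_{f\in\mathcal F_n}\mathbb P_{f,\mu}\big(\|\hat f-f\|\le\rho_n+tr_n\big)\longrightarrow
\begin{cases}1,&t>0,\\ 0,&t<0.\end{cases} \tag{3.2}$$

Whenever the Gaussian risk has exact order $r_n^2$, the ratio of the two risks in (3.1) tends to one. Every sharp Gaussian constant for such a class is therefore a sharp constant for all error laws with the same effective covariance. By (3.2), no estimator achieves a smaller radius uniformly, even with a small fixed probability.

For classes that are not stable, we allow a misspecification that is small relative to the rate. Put
$$\mathcal F_n^\eta=\{f\in\mathbb L:\operatorname{dist}(f,\mathcal F_n)\le\eta r_n\},\qquad
\mathfrak c(\mu)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}\frac{R_n(\mathcal F_n^\eta,\mu)}{r_n^2}.$$

**Theorem 2.** *Suppose A₁ and A₂ hold. For every $\mu$,*
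$$\mathfrak c(\mu)=\mathfrak c\big(N(0,V_\mu)\big)<\infty.$$
*If the classes are stable, then $\mathfrak c(\mu)=\limsup_n r_n^{-2}R_n(\mathcal F_n,\mu)$.*

Independent Gaussian noise can always be added to the data, so $V_\mu\preceq V_\nu$ implies $\mathfrak c(\mu)\le\mathfrak c(\nu)$. By Proposition 1(c), Gaussian errors maximize $\mathfrak c$ among all laws with a given covariance.

### 3.2 Minimax risk with an unknown error law

**Theorem 3.** *Suppose A₁ and A₂ hold. There is a sequence of estimators $\hat f_n$, not depending on the error law, such that for every $\mu$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\ r_n^{-2}\sup_{f\in\mathcal F_n^\eta}\mathbb E_{f,\mu}\|\hat f_n-f\|^2=\mathfrak c\big(N(0,V_\mu)\big).$$

Suppose the classes are stable and the normalized Gaussian risk converges. The maximum risk of $\hat f_n$ over $\mathcal F_n$ is then $R_n(\mathcal F_n,\mu)+o(r_n^2)$, the risk of the best procedure that is told $\mu$.

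**Remark 1.** The limits are uniform in $f$ and pointwise in $\mu$. They concern prediction loss and do not assert Le Cam equivalence. The estimator is obtained by an existence argument and involves exhaustive searches.

## 4. Examples

In this section $X$ is centered, $\mathbb E|X|^2<\infty$, and
$$\mathbb E\langle X,v\rangle^4\le\kappa_0^4\{\mathbb E\langle X,v\rangle^2\}^2\quad\text{for all }v. \tag{4.1}$$
Minkowski's inequality gives $\|f\|_4\le\kappa_0\|f\|$ for every bounded linear $f$.

### 4.1 Linear operators

**Corollary 1.** *Suppose (4.1) holds and the covariance of $X$ has eigenvalues $\lambda_j^{(X)}\sim c_0j^{-a}$, where $c_0>0$ and $a>1$. Let $\mathcal F$ be the set of linear operators with Hilbert–Schmidt norm at most $R_0>0$. For every $\mu$,*
$$\lim_{n\to\infty}n^{a/(a+1)}R_n(\mathcal F,\mu)=\{(a+1)c_0R_0^2\}^{1/(a+1)}\Big(\frac{a\operatorname{tr}V_\mu}{a+2}\Big)^{a/(a+1)}. \tag{4.2}$$
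*One estimator attains this limit for all $\mu$.*

Theorem 1 also covers operators with $\|f\|\le1$ that are linear in at most $s$ of $p$ given linear scores of $X$. Here $M_n=s\log(ep/s)$, and we need $\log n\ll M_n\ll n$.

### 4.2 Operators with link functions

Consider the class of Li et al. (2026), namely the centered versions of $x\mapsto\sum_iF_i(\langle\theta_i,x\rangle)\phi_i$ with orthonormal $\phi_i$. Suppose $0<c\le F_i'\le C$. Suppose also that $(\theta_i)$ ranges over a set whose $t$-entropy in Hilbert–Schmidt norm is $O(t^{-p})$ for some $p>0$. Then A₂ holds with $r_n=n^{-1/(2+p)}$.

To check A₁, put $U=\langle\theta_i-\theta_i',X\rangle$. The difference of the two link values has the sign of $U$, and its modulus lies between $c|U|$ and $C|U|$. Its variance is therefore at least
$$c^2\min(\mathbb EU_+^2,\mathbb EU_-^2)\ge c^2(\mathbb E|U|)^2/4\ge c^2\mathbb EU^2/(4\kappa_0^4).$$
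Summing over $i$, and bounding the fourth moment by the Lipschitz property, gives A₁. Theorems 2 and 3 apply.

### 4.3 Student error processes

Let $\varepsilon=G/\sqrt w$, where $G\sim N(0,\Sigma)$, $\Sigma$ has infinite rank, and $w\sim\chi_d^2/d$ is independent of $G$. Then $V_\mu=\Sigma$ for every $d>0$.

Indeed, Gaussian integration by parts gives $\mathbb E\{\varphi(\varepsilon)w\varepsilon\}=\Sigma\,\mathbb E\nabla\varphi(\varepsilon)$, and $\operatorname{Cov}(w\varepsilon)=\Sigma$. Cauchy–Schwarz and (2.4) give $V_\mu\succeq\Sigma$.

Conversely, the first $k$ standardized coordinates are multivariate Student, with Fisher information $(d+k)(d+k+2)^{-1}I$. Their score function belongs to $\mathcal C$. Inserting it in (2.4) and letting $k\to\infty$ gives $V_\mu\preceq\Sigma$ on the closed range of $\Sigma$. Both operators vanish on the kernel of $\Sigma$.

Thus a Cauchy error process, which has no mean, has the same constant (4.2) as the Gaussian process $G$.

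## 5. Conclusion

For independent errors, a known covariate law, and classes satisfying A₁ and A₂, the minimax constant $\mathfrak c$ of FoF regression depends on the error law only through $V_\mu$. Geometric quantile scores determine this operator and suffice to attain the constant adaptively. Efficient computation, unknown covariate laws and covariate-dependent errors are not treated here.

## Supplementary Materials

We write $r=r_n$ and $M=M_n$. We use the symmetrization, contraction and bounded-differences inequalities (Boucheron et al., 2013), and the minimax theorem for finite games. We also use the logarithmic Sobolev inequality of Gross (1975): if $\Gamma=N(x,\delta^2I)$ on a Euclidean space and $u\in W^{1,2}$, then
$$\int u^2\log\frac{u^2}{\int u^2d\Gamma}\,d\Gamma\le2\delta^2\int|\nabla u|^2d\Gamma. \tag{S.1}$$

Approximate minimizers are chosen from countable dense sets, which ensures measurability. Final estimators are projected onto the ball of radius $\kappa+1$ in $\mathbb L$. An event of probability $O(1/n)$ then contributes $O(1/n)=o(r^2)$ to the risk.

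### S1. Proof of Proposition 1

**Construction.** Since $D\psi(z)\succeq(1+|z|^2)^{-3/2}I$, the operator $A=\mathbb ED\psi(\varepsilon)$ has a bounded inverse. Thus $\Psi_0=A^{-1}(\psi-\mathbb E\psi)$ is a composite score.

Let $\mathcal D$ be the span of the functions $\langle u,\psi(\cdot-q)\rangle$ with $u,q\in H$. Let $\mathcal N$ be the closure in $L^2(\mu)$ of
$$\{\varphi-\mathbb E\varphi:\ \varphi\in\mathcal D,\ \mathbb E\nabla\varphi=0\}.$$
Define $\Psi_\mu$ as $\Psi_0$ minus its orthogonal projection onto the closed subspace $\mathcal N\otimes H$. By construction, $\Psi_\mu$ is an $L^2$ limit of composite scores.

If $\varphi\in\mathcal D$ and $v=\mathbb E\nabla\varphi$, then $\varphi-\mathbb E\varphi-\langle v,\Psi_\mu\rangle\in\mathcal N$. Orthogonality proves (2.3) on $\mathcal D$.

**Proof of (a).** Fix $u\in H$. Put $h=V_\mu u$, $s=\langle u,\Psi_\mu\rangle$ and $\Lambda\varphi=\mathbb E(\partial_h\varphi-s\varphi)(\varepsilon)$. We know that $\Lambda$ vanishes on $\mathcal D$, and must show that it vanishes on $\mathcal C$.

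Take an orthonormal basis $(e_j)$ and independent standard normal variables $g_0,g_1,\ldots$. Let $W(z)=\sum_{j\ge1}g_j\langle z,e_j\rangle$, in a jointly measurable version. A Gaussian integral gives
$$k(z):=\langle e_1,D\psi(z)e_1\rangle=\mathbb E\{g_1^2e^{ig_0W(z)}\}.$$
Differentiating $\Lambda\langle e_1,\psi(\cdot-q)\rangle=0$ in $q$ yields $\Lambda k(\cdot-q)=0$ for all $q$. Apply $\Lambda$ again, now in the variable $q$. By Fubini's theorem,
$$\mathbb E\Big[g_1^2\,\Big|\int\{ig_0W(h)-s(z)\}e^{ig_0W(z)}\mu(dz)\Big|^2\Big]=0.$$
The inner integral therefore vanishes almost surely.

Take its conditional expectation given $g_0,\ldots,g_d$. The result is continuous in these variables near $g_0=1$, so
$$\int\{i\langle v,h\rangle-\langle\Pi_dh,z\rangle-s(z)\}\,e^{i\langle v,z\rangle-|\Pi_dz|^2/2}\mu(dz)=0$$
for every $v\in\operatorname{span}(e_1,\ldots,e_d)$. Here $\Pi_d$ projects onto the orthogonal complement of that span. Letting $d\to\dim H$ gives $\Lambda e^{i\langle v,\cdot\rangle}=0$ for all finite combinations $v$ of basis vectors.

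A function in $\mathcal C$ of finitely many coordinates is, together with its gradient, a bounded pointwise limit of trigonometric polynomials. To see this, cut it off, periodize and take Fejér means. Hence $\Lambda\{\varphi\circ(I-\Pi_d)\}=0$ for $\varphi\in\mathcal C$. Dominated convergence gives $\Lambda\varphi=0$.

**Proof of (b).** For any centered $\Psi\in\mathcal C$ with $\mathbb ED\Psi=I$, identity (2.3) gives
$$\operatorname{Cov}\Psi-V_\mu=\operatorname{Cov}(\Psi-\Psi_\mu). \tag{S.2}$$
This proves the first two assertions. If $\mathbb E\nabla\varphi=u$, then (2.3) and Cauchy–Schwarz give $\operatorname{Var}\varphi\ge\langle u,V_\mu u\rangle$. The functions $\langle u,\Psi\rangle$, with $\Psi$ composite, approach equality.

**Proof of (c).** As $b\to\infty$, the maps $(\mathbb ED\psi_b)^{-1}(\psi_b-\mathbb E\psi_b)$ converge in $L^2(\mu)$ to $z-\mathbb E\varepsilon$. By (S.2), $V_\mu\preceq\operatorname{Cov}\varepsilon$, and equality forces $\Psi_\mu(z)=z-\mathbb E\varepsilon$. In that case, (2.3) for exponentials is the differential equation of a Gaussian characteristic function. Conversely, for Gaussian $\mu$, integration by parts, Cauchy–Schwarz and (2.4) give $V_\mu\succeq\operatorname{Cov}\varepsilon$. ∎

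### S2. Estimation over a sieve

**Lemma S1.** *Let $\mathcal M$ be a sieve of size $D\ge1$. Observe $m\ge200D$ independent copies of $(X,Z)$, with $Z\in H$. Suppose that $\mathbb E(|Z|^2\mid X)\le\sigma^2$ on a set $G$ with $mP_X(G^c)\le D$, where $\sigma>0$. Let $z\in\mathbb L$ be the centered version of $\mathbb E(Z\mid X)1_G$. There is an estimator $\hat z\in\mathcal M$, not depending on $G$, such that with probability at least $1-2e^{-D}$,*
$$\|\hat z-z\|\le\operatorname{dist}(z,\mathcal M)+C\sigma\sqrt{D/m}.$$
*The constant $C$ is absolute.*

**Proof.** Let $\mathcal M'$ be countable and dense in $\mathcal M$, and let $U$ be the set of its normalized nonzero differences. The set $U$ lies in at most $e^{2D}$ spaces $L=\mathbb Rg+S\otimes H$ with $\dim S\le2D$.

Form $B=\lceil96D\rceil$ blocks of size $l=\lfloor m/B\rfloor$. Let $T_j(u)$ be the mean of $\langle Z,u(X)\rangle$ over block $j$. Define $T_j'(u)$ in the same way with $Z1_G(X)$ in place of $Z$.

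On a fixed $L$ we have $T_j'(u)-\langle z,u\rangle=\langle\Delta_j,u\rangle$, where the $\Delta_j\in L$ are independent and centered. For unit $u$,
$$\mathbb E\langle\Delta_j,u\rangle^2\le\sigma^2/l,\qquad \mathbb E\|\Delta_j\|^2\le(2D+1)\sigma^2/l.$$
The second bound follows by using a product basis of $S\otimes H$ and at most one further basis vector.

Put $t=40\sigma/\sqrt l$ and $\chi(y)=\min\{1,(2|y|/t-1)_+\}$. Chebyshev's inequality, symmetrization and contraction give
$$\mathbb E\sup_{u\in U\cap L}\frac1B\sum_j\chi(\langle\Delta_j,u\rangle)\le\frac1{400}+\frac1{10}\sqrt{\frac{2D+1}B}\le\frac18.$$
By bounded differences, the supremum exceeds $1/4$ with probability at most $e^{-B/32}\le e^{-3D}$. Take a union bound over the spaces $L$. Also, by Chernoff's bound, fewer than $B/4$ covariates fall outside $G$, except with probability $e^{-D}$.

Thus, with probability at least $1-2e^{-D}$, the median $T(u)$ of the $T_j(u)$ is within $t$ of $\langle z,u\rangle$ for all $u\in U$. On this event choose $\tilde z\in\mathbb L$ with $\sup_U|T(u)-\langle\tilde z,u\rangle|\le2t$. Then choose $\hat z\in\mathcal M'$ with $\|\hat z-\tilde z\|^2\le\operatorname{dist}(\tilde z,\mathcal M)^2+t^2$.

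For every $g\in\mathcal M'$,
$$\|\hat z-z\|^2-\|g-z\|^2\le t^2+2\langle\hat z-g,\tilde z-z\rangle\le t^2+6t(\|\hat z-z\|+\|g-z\|).$$
Hence $\|\hat z-z\|\le\|g-z\|+7t$. ∎

Put $\omega(b,\mu)=\mathbb E\min(1,|\varepsilon|/b)+1/b$. This quantity is weakly continuous in $\mu$ and tends to zero as $b\to\infty$.

**Lemma S2.** *Under A₁ there is $C$, depending only on $\kappa$, with the following property. Let $\mathcal M$ be a sieve of size $D\ge2\log n$, and let $CD\le m\le n$ and $b\ge1$. There is an estimator based on $m$ observations from (2.1), not depending on $\mu$, such that*
$$\|\hat f-f\|\le\{1+C\omega(b,\mu)\}\operatorname{dist}(f,\mathcal M)+C\operatorname{dist}(f,\mathcal F_n)+Cb\sqrt{D/m}$$
*with probability at least $1-1/n$, whenever $C\omega(b,\mu)\le1$ and $\operatorname{dist}(f,\mathcal F_n)\le1$.*

**Proof.** Write $\omega=\omega(b,\mu)$ and $d=\operatorname{dist}(f,\mathcal F_n)$. Since $\|D\psi_b(z)-I\|_{\rm op}\le\min(1,2|z|/b)$, the map
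$$e(v)=\mathbb E\psi_b(\varepsilon+v)-\mathbb E\psi_b(\varepsilon)-v$$
is 1-Lipschitz and satisfies $|e(v)|\le2\omega|v|+|v|^2/b$. Approximating $f$ by a member of $\mathcal F_n$ and using A₁ gives
$$\|e(f-g)\|\le C_0(d+\omega\|f-g\|),\qquad g\in\mathcal F_n,$$
with $C_0$ depending only on $\kappa$.

Given a current estimate with error $e_{\rm old}$, choose a nearest $g\in\mathcal F_n$, up to tolerance $\sqrt{D/m}$. Then $\|f-g\|\le2e_{\rm old}+d+\sqrt{D/m}$. Apply Lemma S1 to $m'$ fresh observations, with $Z=\psi_b(Y-g(X))$, $\sigma=b$ and sieve $\mathcal M-g$. The new estimate $g+\hat z$ has error
$$e_{\rm new}\le\operatorname{dist}(f,\mathcal M)+Cd+4C_0\omega\,e_{\rm old}+Cb\sqrt{D/m'}.$$

Take $C$ large enough that $4C_0\omega\le1/2$. Start from zero and use $m'=\lfloor m2^{-j}\rfloor$ for $j=j_0,j_0-1,\ldots,1$, where $j_0$ is the largest index with $m'\ge200D$.

The initial error contributes at most $(\kappa+1)2^{-j_0}\le CD/m$. The stochastic terms sum to at most $Cb\sqrt{D/m}\sum_j2^{1-j/2}$. Summing the remaining geometric series proves the bound. The failure probability is at most $2j_0e^{-D}\le1/n$. ∎

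### S3. Transfer between regular experiments

**Lemma S3.** *Let $w$ be a nonzero finite measure on a finite set. Let $\ell_1,\ldots,\ell_n$ be independent copies of a random function $\ell$ on that set. Suppose $|\ell(\theta)|\le k$, $\mathbb E\ell(\theta)^2\le a_2$ and $\mathbb E|\ell(\theta)|^3\le a_3$ for all $\theta$. Put $F=\log\sum_\theta w(\theta)\exp\sum_i\ell_i(\theta)$. Then*
$$\log\mathbb Ee^{t(F-\mathbb EF)}\le C_kt^2na_2,\qquad |t|\le2.$$
*Suppose $\ell'$ satisfies the same bounds, and that its means and mixed second moments differ from those of $\ell$ by at most $\Delta$. Then the corresponding $F'$ satisfies*
$$|\mathbb EF-\mathbb EF'|\le n(2\Delta+C_ka_3).$$

**Proof.** Let $[\,\cdot\,]_i$ denote the average with weights proportional to $w(\theta)\exp\sum_{j\ne i}\ell_j(\theta)$. These weights are independent of $\ell_i$. We have $F=F^{(i)}+U_i$, where $F^{(i)}$ omits $\ell_i$ and $U_i=\log[e^{\ell_i}]_i$.

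Now $|U_i|\le k$ and $U_i^2\le C_k[\ell_i^2]_i$. The Doob martingale differences of $F$ are therefore bounded by $2k$ and have conditional variances at most $C_ka_2$. This proves the first claim.

Taylor's formula gives
$$\big|U_i-[\ell_i]_i-\tfrac12[\ell_i^2]_i+\tfrac12[\ell_i]_i^2\big|\le C_k[|\ell_i|^3]_i.$$
Replacing $\ell_i$ by $\ell_i'$, one index at a time, proves the second claim. ∎

The size of the finite set does not enter these bounds.

Fix a finite-dimensional subspace $E\subset H$ and a positive operator $J_0$ on $E$. For $t\in E$, put $\bar t=t1\{|t|\le\sqrt r\}$, and use the same notation for $E$-valued functions. Consider a law of $(X,Z)$ with $X\sim P_X$, $Z\in E$ and $|Z|\le B$. Call it *$\beta$-regular at $\theta$* if, for some constant $c\in E$,
$$\|\mathbb E(Z\mid X)-c-J_0\theta\|\le\beta r,\qquad \mathbb E\|\mathbb E(Z\otimes Z\mid X)-J_0\|_{\rm op}^2\le\beta^2. \tag{S.3}$$

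**Lemma S4.** *Fix $K,\gamma>0$ and an integer $k\ge1$. There is $\beta>0$ such that, for every fixed $B$ and all large $n$, the following holds uniformly in $T$ and $\rho$.*

*Let $T\subset\mathbb L$ be a finite set of $E$-valued functions with $\|\theta\|_4\le Kr$. Let $Q_\theta$, $\theta\in T$, have densities $1+\langle\bar\theta(X),Z\rangle$ with respect to a common probability measure. Suppose that $Q_\theta$ is $\beta$-regular at $\theta$, and that some estimator satisfies*
$$Q_\theta^n(\|\hat\theta-\theta\|\le\rho)\ge e^{-\beta M},\qquad\theta\in T.$$
*Then a randomized rule maps $n$ pairs $(X_i,Z_i)$ to a list of at most $e^{\gamma M}$ elements of $\mathbb L$ with this property. If the pairs are independent draws from any law that is $\beta$-regular at some $\theta\in T$, then with probability at least $1-1/n$ the list contains a point within $(1+1/k)\rho$ of $\theta$.*

**Proof.** For large $n$, $|\langle\bar\theta,Z\rangle|\le1/2$. For a prior $\pi$ on $T$, define
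$$\hat\pi(\theta)\propto\pi(\theta)\prod_i\{1+\langle\bar\theta(X_i),Z_i\rangle\},$$
$$W(\pi,\theta)=\log\hat\pi^{\otimes k}\Big\{\Big\|\frac1k\sum_{j=1}^k\theta_j-\theta\Big\|\le\Big(1+\frac1k\Big)\rho\Big\}\le0.$$

*Step 1: averages of posterior draws.* In the experiment $Q$, $\hat\pi$ is the posterior. The true parameter $\theta_0\sim\pi$ and $k$ posterior draws are conditionally independent with law $\hat\pi$. By Jensen's inequality, all $k+1$ points lie within $\rho$ of $\hat\theta$ with probability at least $e^{-(k+1)\beta M}$.

On this event one of the points is within $\rho$ of their centroid. It is therefore within $(1+1/k)\rho$ of the average of the others. Put $a=(k+2)\beta$. Exchangeability gives, for large $n$,
$$\sum_\theta\pi(\theta)\,\mathbb E_{Q_\theta^n}e^{W(\pi,\theta)}\ge\frac{e^{-(k+1)\beta M}}{k+1}\ge2e^{-aM}.$$
Hence the set $G(\pi)=\{\theta:\mathbb E_{Q_\theta^n}e^{W(\pi,\theta)}\ge e^{-aM}\}$ satisfies $\pi(G(\pi))\ge e^{-aM}$.

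There are only finitely many sets $G(\pi)$. Apply the minimax theorem to the game with payoff $1\{\theta\in G\}$. It yields a random prior $\boldsymbol\pi$, taking finitely many values, such that
$$\mathbb P\{\theta\in G(\boldsymbol\pi)\}\ge e^{-aM}\quad\text{for every }\theta\in T. \tag{S.4}$$

*Step 2: changing the law.* Constants in this step depend only on $K$, $k$ and $J_0$. Terms denoted $o(r^2)$ may also depend on $B$.

Put $\ell(\theta')=\log\{1+\langle\bar\theta'(X),Z\rangle\}$. The fourth-moment bound and centering give $\|\theta'-\bar\theta'\|=O(r^{3/2})$ and $|\mathbb E\bar\theta'(X)|=O(r^{5/2})$. Under any law that is $\beta$-regular at $\theta$, Taylor's formula, (S.3) and Hölder's inequality give
$$\mathbb E\ell(\theta')=\langle\theta',J_0\theta\rangle-\tfrac12\langle\theta',J_0\theta'\rangle+O(\beta r^2)+o(r^2),$$
$$\mathbb E\ell(\theta')\ell(\theta'')=\langle\theta',J_0\theta''\rangle+O(\beta r^2)+o(r^2),\qquad \mathbb E|\ell(\theta')|^3=o(r^2).$$

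Fix $\theta\in G(\pi)$. Then $W=W(\pi,\theta)$ is a difference of two variables of the form $F$ in Lemma S3. Both are defined on $T^k$, with the function $\sum_j\ell(\theta_j)$. One uses the measure $\pi^{\otimes k}$, and the other its restriction to the set defining $W$. That restriction is nonzero because $\theta\in G(\pi)$.

By Lemma S3 and Cauchy–Schwarz, every law that is $\beta$-regular at $\theta$ satisfies
$$\log\mathbb Ee^{t(W-\mathbb EW)}\le Ct^2M,\qquad |t|\le1. \tag{S.5}$$
The values of $\mathbb EW$ under two such laws differ by at most $C\beta M$.

Take $\beta$ small enough that $t=\sqrt a\le1$. Since $W\le0$, under $Q_\theta^n$ we have
$$-aM\le\log\mathbb Ee^{W}\le\log\mathbb Ee^{tW}\le t\,\mathbb EW+Ct^2M.$$
Thus $\mathbb EW\ge-C\sqrt\beta M$, first under $Q_\theta^n$ and then under every $\beta$-regular law at $\theta$. Using (S.5) with $t=-\sqrt\beta$ gives, under every such law,
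$$\mathbb P(W<-C'\sqrt\beta M)\le e^{-\beta M}. \tag{S.6}$$

*Step 3: the list.* Choose $\beta$ so that $a$ and $C'\sqrt\beta$ are at most $\gamma/6$. Draw $N=\lceil e^{\gamma M/3}\rceil$ copies of $\boldsymbol\pi$, independently of the data. For each copy, draw $N$ tuples from $\hat\pi^{\otimes k}$ and list their averages. There are $N^2\le e^{\gamma M}$ entries.

By (S.4), some drawn prior has $\theta\in G(\pi)$, except with probability $\exp(-e^{\gamma M/6})$. Apply (S.6) to the first such prior. The total failure probability is at most $2\exp(-e^{\gamma M/6})+e^{-\beta M}\le1/n$. ∎

### S4. Regularizing an arbitrary error law

Likelihood ratios between shifts of an error law may vanish or be infinite. The next lemma replaces them by bounded ones, at a small cost in Kullback–Leibler divergence. Write $\nu_t$ for the law of $\varepsilon+t$ when $\varepsilon\sim\nu$.

**Lemma S5.** *Let $E\neq\{0\}$ be spanned by finitely many eigenvectors of $V_\nu$ with positive eigenvalues, and let $J=(V_\nu|_E)^{-1}$. Fix $K,\beta>0$ and $\lambda\in(0,1]$. There is $B$ such that, for all small $r$, there are a probability measure $\bar\nu$ and a map $s:H\to E$ with*
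$$|s|\le B,\qquad\int s\,d\bar\nu=0,\qquad\Big\|\int s\otimes s\,d\bar\nu-J\Big\|_{\rm op}\le\beta.$$
*Moreover, every $E$-valued $\theta$ with $\|\theta\|_4\le Kr$ satisfies*
$$\mathbb E\,\mathrm{KL}\big(\nu_{\lambda\theta(X)}\,\big\|\,\{1+\lambda\langle\bar\theta(X),s\rangle\}\bar\nu\big)\le\beta r^2.$$

**Proof.** *Step 1: a density along $E$.* Let $P$ project onto $E$, and put $P^\perp=I-P$ and $s_*=JP\Psi_\nu$. By (2.3),
$$\mathbb E(\varphi s_*)=P\,\mathbb E\nabla\varphi,\qquad\mathbb E(s_*\otimes s_*)=J.$$
Apply the first identity to exponentials and use uniqueness of Fourier transforms. For almost every value of $P^\perp\varepsilon$, the conditional law of $P\varepsilon$ has distributional gradient equal to $-s_*$ times that law.

A finite measure on $E$ whose gradient is a finite measure has a density. Hence $\nu$ has a density $p$ with respect to $\mathfrak m=\mathrm{Leb}_E\otimes\mathrm{Law}(P^\perp\varepsilon)$, and $\nabla_Ep=-s_*p$. It follows that $u=\sqrt p$ has the weak gradient $\nabla_Eu=-s_*u/2\in L^2(\mathfrak m)$.

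Put $u_t=u(\cdot-t)$ for $t\in E$. Continuity of translations in $L^2(\mathfrak m)$ gives
$$\|u_t-u-\langle t,s_*\rangle u/2\|_{\mathfrak m}=o(|t|),\qquad\|u_t-u\|_{\mathfrak m}\le c|t|.$$
Here $\|\cdot\|_{\mathfrak m}$ is the $L^2(\mathfrak m)$ norm, and $c$ denotes constants depending only on $E$ and $J$.

*Step 2: Hellinger distance.* Given $\varsigma\in(0,1)$, choose a bounded $\nu$-centered $s_0$ within $\varsigma$ of $s_*$ in $L^2(\nu)$. The remainder $D_t=u_t-u(1+\langle t,s_0\rangle/2)$ has norm at most $c|t|$ for all $t$, and at most $\varsigma|t|$ for small $t$.

Let $U$ have density proportional to $e^{-|y|}$ on $E$. Put $\bar p=\mathbb E\,p(\cdot-rU)$ and $\bar\nu=\bar p\,\mathfrak m$. Since $U$ is symmetric, the triangle inequality in $L^2$ of its law gives
$$\Big|\sqrt{\bar p}-u\big(1+r^2\mathbb E\langle U,s_0\rangle^2/4\big)^{1/2}\Big|\le(\mathbb ED_{rU}^2)^{1/2}.$$
Therefore $\|\sqrt{\bar p}-u\|_{\mathfrak m}\le c\varsigma r$ for small $r$.

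Set $s=s_0-\int s_0\,d\bar\nu$. The subtracted constant tends to zero with $r$. The three stated properties of $s$ hold once $\varsigma$, and then $r$, are small.

Put $q_t=(1+\lambda\langle\bar t,s\rangle)\bar p$ and $h_t=\|u_{\lambda t}-\sqrt{q_t}\|_{\mathfrak m}$. For small $r$ and $|t|\le\sqrt r$, expanding the square root gives $h_t\le c\varsigma(|t|+r)$. For $|t|>\sqrt r$, we have $q_t=\bar p$ and $h_t\le c|t|$. Thus, for all $t$,
$$h_t^2\le c\varsigma^2(|t|+r)^2+c|t|^3/\sqrt r. \tag{S.7}$$

*Step 3: divergence.* Write $\Phi(x,y)=x\log(x/y)-x+y\ge0$. If $y\le Ly'$ with $L\ge1$, then
$$\Phi(x,y')\le\Phi(x,y)+9(1+\log L)(\sqrt x-\sqrt{y'})^2. \tag{S.8}$$
For $x\le4y'$, this follows from $\Phi(x,y')\le(x-y')^2/y'$. For $x>4y'$, use $\Phi(x,y')\le\Phi(x,y)+x(1+\log L)$ and $x\le4(\sqrt x-\sqrt{y'})^2$.

Let $g$ be the $N(0,\zeta^2r^2I)$ density on $E$, with $\zeta\in(0,1)$. Apply (S.1) along $E$ and integrate over the center of the Gaussian. Convexity of $\Phi$ in its second argument gives
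$$\int\Phi(p,p*g*g)\,d\mathfrak m\le2\zeta^2r^2\int|\nabla_Eu|^2d\mathfrak m=\tfrac12\zeta^2r^2\operatorname{tr}J.$$

Compare the Gaussian density $g*g$ with the density of $rU$, and use $q_t\ge\bar p/2$. This gives
$$(p*g*g)(\cdot-\lambda t)\le e^{c_\zeta+|t|/r}q_t,$$
where $c_\zeta\ge0$ depends only on $\zeta$ and $\dim E$. By (S.8),
$$\mathrm{KL}(\nu_{\lambda t}\,\|\,q_t\mathfrak m)\le\tfrac12\zeta^2r^2\operatorname{tr}J+9(1+c_\zeta+|t|/r)h_t^2.$$

Insert $t=\theta(X)$ and use (S.7) with $\|\theta\|_4\le Kr$. The expectation is at most
$$r^2\{\tfrac12\zeta^2\operatorname{tr}J+c_{\zeta,K}(\varsigma^2+\sqrt r)\}.$$
Choose $\zeta$, then $\varsigma$, then $r$ small. ∎

### S5. The comparison of two error laws

**Proposition S1.** *Suppose A₁ and A₂ hold, $V_\mu=V_\nu$, and $\eta\in(0,1)$. There are $\eta',\delta>0$ and a weak neighborhood $\mathcal U$ of $\mu$ such that the following holds for all large $n$, uniformly in $\rho\ge0$.*

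*Suppose some estimator satisfies $\mathbb P_{g,\nu}(\|\hat g-g\|\le\rho)\ge\eta$ for all $g\in\mathcal F_n^\eta$. Then there is an estimator, ignoring the last $\lfloor\delta n\rfloor$ observations, such that*
$$\sup_{\mu'\in\mathcal U}\ \sup_{f\in\mathcal F_n^{\eta'}}\mathbb P_{f,\mu'}(\|\hat f-f\|>\rho+\eta r)\le5/n.$$
*If the classes are stable, the hypothesis is needed only for $g\in\mathcal F_n$.*

**Proof.** Write $V=V_\mu$. Let $\xi\le\eta/4$ be a small multiple of $\eta$, with the multiple depending only on $\kappa$.

Set aside four blocks of $m=\lfloor\delta n\rfloor$ observations, where $\delta\le1/10$. The fourth block is the end of the sample and is not used. The remaining observations form the main sample. Put $\lambda=\sqrt{1-5\delta}$.

Let $\mathcal U$ be the open ball of radius $d_0$ about $\mu$ in the bounded-Lipschitz metric. Fix $\mu'\in\mathcal U$ and $f\in\mathcal F_n^{\eta'}$, where $\eta'\le\xi$. Choose $f^\circ\in\mathcal F_n$ with $\|f-f^\circ\|\le2\eta'r$. The numbers $d_0$ and $\eta'$ are fixed last. Each step below is conditional on the success of the preceding ones.

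*Step 1: a pilot estimate.* Fix $b_0$ for which the condition of Lemma S2 holds near $\mu$. Apply that lemma to the first block, with the sieve of accuracy $r$. Move the result to an approximately nearest point $f_0\in\mathcal F_n$. With probability at least $1-1/n$,
$$\|f^\circ-f_0\|\le Kr,\qquad K=K_0\delta^{-1/2},$$
where $K_0\ge1$ does not depend on $\delta$.

Fix $\delta$ so that $5\delta K\le\xi$. Then $(1-\lambda)K\le\xi$. If $\rho>(K+2)r$, the estimator $f_0$ already suffices. Assume therefore that $\rho\le(K+2)r$.

*Step 2: the remaining constants.* Make the following choices in order.

1. Choose $\sigma>0$ so that the stochastic term of Lemma S1, with $D=C_\xi M$, is at most $\xi r$ for large $n$.
2. Choose $E$, spanned by finitely many eigenvectors of $V$ with positive eigenvalues, whose projection $P$ satisfies $\operatorname{tr}(P^\perp V)\le\sigma^2/4$. Take $E\ne\{0\}$ unless $V=0$. Put $J=(V|_E)^{-1}$.
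3. Choose an integer $k\ge K/\xi$. Choose $b_1\ge b_0$ with $K\omega(b_1,\cdot)<\xi$ near $\mu$. Then choose $\gamma$ with $b_1\sqrt{\gamma/\delta}\le\xi$.
4. Take $\beta$ from Lemma S4, with $J_0=\lambda^2J$ and with $\kappa K$ in place of $K$.
5. Choose $\alpha\le\min(\xi/4,\sigma^2/4)$ with $2\alpha(\|J\|_{\rm op}+\|J\|_{\rm op}^2)\le\beta$.
6. Choose a composite score $\Psi$ for $\mu$ with $\operatorname{tr}(\operatorname{Cov}_\mu\Psi-V)\le\alpha$.

If $V=0$, omit the conditions involving $J$ and $\beta$.

Put $h=f-f_0$ and $h^\circ=f^\circ-f_0$. For a fresh observation let $S=\Psi(Y-f_0(X))$. The map
$$v\mapsto\mathbb E_{\mu'}\Psi(\varepsilon+v)-\mathbb E_{\mu'}\Psi(\varepsilon)-v$$
has derivative of norm at most $C_\Psi\min(1,d_0+|v|)$. In trace norm,
$$\|\mathbb E(S\otimes S\mid X)-\operatorname{Cov}_\mu\Psi\|_{\rm tr}\le C_\Psi(d_0+|h(X)|). \tag{S.9}$$
Also $\|h^\circ\|_4\le\kappa Kr$ and $\|h-h^\circ\|\le2\eta'r$. For small $d_0,\eta'$ and large $n$, it follows that
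$$\|\mathbb E(S\mid X)-c-h^\circ\|\le\alpha r,\qquad\mathbb E\|\mathbb E(S\otimes S\mid X)-V\|_{\rm op}^2\le4\alpha^2, \tag{S.10}$$
where $c=\mathbb E_{\mu'}\Psi(\varepsilon)$.

*Step 3: directions of small effective variance.* Take $C_\Psi d_0\le\sigma^2/4$. By (S.9), $\mathbb E(|P^\perp S|^2\mid X)\le\sigma^2$ on $G=\{C_\Psi|h|\le\sigma^2/4\}$.

Markov's inequality, applied separately to $h^\circ$ and $h-h^\circ$, gives $P_X(G^c)=O(r^4+\eta'^2r^2)$. Decreasing $\eta'$, we may assume
$$P_X(G^c)\le\alpha^2r^2/(1+\sup|\Psi|^2).$$
Then $mP_X(G^c)\le M$. By (S.10), the centered version of $\mathbb E(P^\perp S\mid X)1_G$ is within $2\alpha r$ of $P^\perp h^\circ$.

Let $\mathcal M_\xi$ be the sieve of accuracy $\xi r$. Apply Lemma S1 to the second block, in the space $P^\perp H$, with $Z=P^\perp S$ and sieve $P^\perp(\mathcal M_\xi-f_0)$. With probability at least $1-1/n$, its output satisfies
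$$\|\hat z-P^\perp h^\circ\|\le\xi r+4\alpha r+\xi r\le3\xi r.$$
If $V=0$, the estimator $f_0+\hat z$ has error at most $5\xi r$ and the proof is complete. Assume from now on that $V\ne0$.

*Step 4: a finite subproblem under $\nu$.* Consider the set
$$\{P(g-f_0):\ g\in\mathcal F_n,\ \|g-f_0\|\le Kr,\ \|P^\perp(g-f_0)-\hat z\|\le3\xi r\}.$$
It is bounded and contains $Ph^\circ$. By A₂, it lies within $\alpha r/5$ of a finite union of finite-dimensional affine spaces. It therefore contains a finite $\alpha r$-net $T$. Every $\theta\in T$ has $\|\theta\|_4\le\kappa Kr$, and some $\theta^\circ\in T$ is within $\alpha r$ of $Ph^\circ$.

For $\theta=P(g-f_0)\in T$, put $g_\theta=f_0+\hat z+\lambda\theta$. Then $\|g_\theta-g\|\le4\xi r$, so $g_\theta\in\mathcal F_n^\eta$. In the stable case use instead
$$g_\theta=\lambda Pf_0+\lambda\theta=\lambda Pg\in\mathcal F_n.$$
In both cases $g_\theta-\lambda\theta$ does not depend on $\theta$. The assumed estimator therefore yields an estimator $\hat\theta$ for the model $Y=\lambda\theta(X)+\varepsilon$, $\varepsilon\sim\nu$. For every $\theta\in T$, the event $A_\theta=\{\|\hat\theta-\theta\|\le\rho/\lambda\}$ has probability at least $\eta$.

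Apply Lemma S5 with moment constant $\kappa K$ and tolerance $\beta_1=\beta\eta/(2\kappa K)$. Put $Z=\lambda s(Y)$. Let $Q_\theta$ have density $1+\langle\bar\theta(X),Z\rangle$ with respect to $P_X\otimes\bar\nu$. With $J_s=\int s\otimes s\,d\bar\nu$, under $Q_\theta$ we have
$$\mathbb E(Z\mid X)=\lambda^2J_s\bar\theta(X),\qquad\mathbb E(Z\otimes Z\mid X)=\lambda^2J_s+O(\sqrt r).$$
Thus $Q_\theta$ is $\beta$-regular at $\theta$ for large $n$.

The data-processing inequality gives $\eta\log\{1/Q_\theta^n(A_\theta)\}\le\beta_1M+\log2$. Hence $Q_\theta^n(A_\theta)\ge e^{-\beta M}$. Lemma S4 now supplies a list rule, with $\rho/\lambda$ in place of $\rho$.

*Step 5: applying the rule to the data.* Create $n$ pairs independently as follows. With probability $\lambda^2$, take a new observation from the main sample and put $Z=JP\Psi(Y-f_0(X))$. Otherwise draw $X$ from $P_X$ and put $Z=0$.

With an unlimited main sample, these pairs would be independent and identically distributed. By (S.10) and $JPVPJ=J$, their law would be $\beta$-regular at $\theta^\circ$. The actual main sample runs out with probability at most $e^{-2\delta^2n}\le1/n$.

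Translate the resulting list by $f_0+\hat z$. Except with probability $2/n$, it contains a point whose distance from $f$ is at most
$$(1+1/k)\rho/\lambda+\alpha r+3\xi r+2\eta'r\le\rho+C\xi r.$$
Here we used $\rho\le3Kr$, $K/k\le\xi$ and $(1-\lambda)K\le\xi$.

*Step 6: selection.* The translated list is a sieve of size $\gamma M$. Apply Lemma S2 to the third block with bandwidth $b_1$. By the choice of $b_1$ and $\gamma$, its output is within $\rho+C\xi r$ of $f$, except with probability $1/n$.

The constant $C$ depends only on $\kappa$, so $C\xi\le\eta$ by the choice of $\xi$. The failure probabilities sum to at most $5/n$. Since $f_0$ and $\hat z$ take countably many values, all choices above are measurable. ∎

### S6. Proofs of Theorems 1–3

Lemma S2 and A₂ give $R_n(\mathcal F_n^1,\nu)\le K_\nu^2r^2$ for every $\nu$ and all large $n$, with a finite $K_\nu$.

Fix $\eta\in(0,1)$ and write $R=R_n(\mathcal F_n^\eta,\nu)$. Take an estimator with maximum risk at most $(\sqrt R+\eta r)^2$. By Markov's inequality, its error is at most $\sqrt R+2\eta r$ with probability at least $\eta/(K_\nu+2)$.

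Suppose $V_\mu=V_\nu$, and apply Proposition S1 with $\eta/(K_\nu+2)$ in place of $\eta$. We obtain $\eta'$, $\delta$, $\mathcal U$ and estimators such that, for large $n$,
$$\sup_{\mu'\in\mathcal U}\sup_{f\in\mathcal F_n^{\eta'}}\mathbb P_{f,\mu'}\big\{\|\hat f-f\|>R_n(\mathcal F_n^\eta,\nu)^{1/2}+3\eta r\big\}\le5/n. \tag{S.11}$$
Consequently, for large $n$,
$$R_n(\mathcal F_n^{\eta'},\mu)^{1/2}\le R_n(\mathcal F_n^\eta,\nu)^{1/2}+4\eta r. \tag{S.12}$$
For stable classes, the same argument gives both displays with $R_n(\mathcal F_n,\nu)$ in place of $R_n(\mathcal F_n^\eta,\nu)$.

**Proof of Theorem 1.** By Proposition 1(c), $\mu$ and $N(0,V_\mu)$ have the same effective covariance. Apply the stable form of (S.12) in both directions and let $\eta\downarrow0$. This proves (3.1). The case $t>0$ of (3.2) follows from (S.11).

Suppose (3.2) fails for some $t<0$. Along a subsequence, the radius $\rho_n+tr\ge0$ is then achieved with probability bounded away from zero. Apply Proposition S1 with $\nu=\mu$ and a small $\eta<|t|/2$. Along that subsequence it gives
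$$R_n(\mathcal F_n,\mu)^{1/2}\le\rho_n-|t|r/2+o(r),$$
which contradicts (3.1). ∎

**Proof of Theorem 2.** Divide (S.12) by $r$, take the upper limit, and let $\eta\downarrow0$. This gives $\mathfrak c(\mu)\le\mathfrak c(\nu)$, and symmetry gives equality. The stable form of (S.12), with $\nu=\mu$, proves the last assertion. ∎

**Proof of Theorem 3.** Fix a rational $c>0$, and let $\mathfrak c(\mu)<c^2$. Apply (S.11) with $\nu=\mu$ and small $\eta$. It gives an open neighborhood of $\mu$ and one estimator sequence whose error, for large $n$, exceeds $cr$ with probability at most $5/n$. This holds throughout that neighborhood and throughout some $\mathcal F_n^{\eta'}$.

The probability measures on $H$ form a separable metric space under weak convergence. Hence countably many of these neighborhoods cover $\{\mu:\mathfrak c(\mu)<c^2\}$. Collect the corresponding sequences over all rational $c$, and enumerate them as $\hat f_n^{(1)},\hat f_n^{(2)},\ldots$. Each ignores a fixed positive fraction of the observations at the end of the sample.

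Put $b_n=(M/\log n)^{1/4}$ and $m_n=\lceil n/b_n\rceil$. Form the list of those $\hat f_n^{(j)}$, $j\le n$, that ignore the last $m_n$ observations. Every fixed $j$ is eventually included.

Define $\hat f_n$ by applying Lemma S2 to this list and those $m_n$ observations, with $D=2\log n$ and $b=b_n$. This construction does not involve the true error law. For every $\mu$, we have $\omega(b_n,\mu)\to0$ and
$$b_n\sqrt{D/m_n}\le r\sqrt{2/b_n}=o(r).$$

Now let $c$ be rational with $\mathfrak c(\mu)<c^2$. For all small $\eta$ and large $n$, uniformly in $f\in\mathcal F_n^\eta$,
$$\|\hat f_n-f\|\le\{c+C\eta+o(1)\}r$$
with probability at least $1-6/n$. The limit in the theorem is therefore at most $\mathfrak c(\mu)$. It is at least $\mathfrak c(\mu)$ by definition, and Theorem 2 completes the proof. ∎

### S7. Proof of Corollary 1

The class is stable and satisfies A₁. Truncating the principal component expansion of $X$ gives A₂ with $r^2=n^{-a/(a+1)}$. By Theorems 1–3, it suffices to prove (4.2) for $N(0,V)$ errors. We follow the argument of Pinsker (1980). The case $V=0$ follows from the others by adding arbitrarily small noise, so assume $V\ne0$.

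Let $\xi_j^{(X)}$ be the standardized scores of $X$. The members of $\mathcal F$ are the functions $f=\sum_j\xi_j^{(X)}\theta_j$, with $\theta_j\in H$ and $\sum_j|\theta_j|^2/\lambda_j^{(X)}\le R_0^2$. Put
$$v=\frac{\operatorname{tr}V}n,\qquad L^{a+1}=\frac{c_0R_0^2(a+1)(a+2)}{av}.$$
The claim is that the minimax risk is asymptotic to $vLa/(a+2)$.

*Upper bound.* By Lemma S2, $\lfloor n/\log n\rfloor$ observations give $f_0\in\mathcal F$ with $\sup_f\mathbb E\|f_0-f\|^2\to0$. Estimate $\theta_j$ by the corresponding coefficient of $f_0$ plus the mean of $\{Y-f_0(X)\}\xi_j^{(X)}$ over the remaining observations. This estimate is unbiased. By (4.1), its mean squared error is at most $v\{1+o(1)\}$, uniformly in $j$ and $f$.

Multiply it by $w_j=\{1-(c_0L^{-a}/\lambda_j^{(X)})^{1/2}\}_+$. The resulting risk is at most
$$c_0R_0^2L^{-a}+\{1+o(1)\}\,vL\int_0^1(1-x^{a/2})^2dx\sim\frac{vLa}{a+2}.$$

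*Lower bound.* Fix $\varsigma\in(0,1)$. For $j<L$, put $t_j=(L/j)^{a/2}-1$ and draw independent $\theta_j\sim N(0,(1-\varsigma)t_jV/n)$. Set the other coefficients to zero.

The sum $\sum_j|\theta_j|^2/\lambda_j^{(X)}$ is a weighted sum of independent $\chi_1^2$ variables. Its mean tends to $(1-\varsigma)R_0^2$, and its largest weight is $O(1/L)$. The prior therefore leaves $\mathcal F$ with probability exponentially small in $L$. Estimators may be taken bounded, and $\|f\|$ has a bounded fourth prior moment. By Cauchy–Schwarz, the minimax risk is at least the Bayes risk minus $o(r^2)$.

In an eigenbasis of $V$, the model splits into scalar Gaussian linear models that are independent given the covariates. Let $\hat\Gamma$ be the empirical second-moment matrix of the scores with $j<L$, so that $\mathbb E\hat\Gamma=I$. By Jensen's inequality, the Bayes risk satisfies
$$v\,\mathbb E\operatorname{tr}\big[\operatorname{diag}\{(1-\varsigma)t_j\}^{-1}+\hat\Gamma\big]^{-1}\ge(1-\varsigma)v\sum_{j<L}\frac{t_j}{1+t_j}\sim(1-\varsigma)\frac{vLa}{a+2}.$$
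Let $\varsigma\downarrow0$. ∎
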